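# Low-Rank Matrix Sensing in Polynomial Time With One Measurement More Than the Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—The $n_1\times n_2$ matrices of rank $r$ form a manifold of dimension $D=r(n_1+n_2-r)$. It is known that $D+1$ random linear measurements determine such a matrix and that fewer than $D$ do not. Efficient recovery guarantees, however, require a multiple of $D$, and the success of Newton's method near $D$ has been an empirical observation. We close this gap for Gaussian measurements. For every fixed rank and every $\epsilon>0$, a polynomial-time algorithm recovers any given matrix of bounded condition number and aspect ratio from exactly $D+1$ measurements, with probability at least $1-\epsilon$. If the number of measurements exceeds $D$ by any quantity that tends to infinity, the success probability tends to one and the exponent of the running time is an absolute constant. The algorithm follows a path of penalized problems into the convergence region of Newton's method. Its analysis combines a Gaussian comparison inequality with a count of approximate stationary points, both accurate enough to detect a constant number of excess equations.**

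***Index Terms*—Matrix sensing, low-rank recovery, information-theoretic bound, polynomial equations, Newton's method, continuation, convergence analysis.**

## I. Introduction

We study the recovery of a rank-$r$ matrix $U\in\mathbb R^{n_1\times n_2}$ from linear measurements [1]. After a rank factorization, this is a system of quadratic equations in $D=r(n_1+n_2-r)$ unknowns. With probability one, $D+1$ Gaussian measurements identify a given $U$ [2], [3], and conditions of a similar kind are known for sampled entries [4]. These results provide no efficient decoder.

Ashraphijuo, Wang, and Zhang [5] asked whether the data can actually be retrieved so close to the information-theoretic bound. Their experiments on completion and sensing show that Newton's method succeeds with fewer samples than the standard methods. Their analysis is local: it assumes a starting point close to $U$.

The global guarantees that we know of lose at least a constant factor. Nuclear norm minimization succeeds with about $3D$ Gaussian measurements [6], which matches its phase transition for square matrices of small rank [7]. Guarantees for alternating minimization [8] and, recently, for the Gauss–Newton method [9] require multiples of $D$ that depend on the condition number. Recent results on completion [10], [11] also concern the order of the sample size. Experiments and statistical-physics calculations suggest that message passing can come closer to $D$ [12], [13], but such asymptotic descriptions do not resolve an excess of $o(D)$ measurements. Lattice reduction reaches the exact threshold in real phase retrieval [14], [15], using the fact that each equation is linear up to a sign. Algorithms for random real polynomial systems [16] find some root of an underdetermined system, rather than a planted one.

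This paper answers the question of [5] for Gaussian matrix sensing. Fix the rank and a bound on the condition number and aspect ratio. Theorem 2 states the following.

> *For every $\epsilon>0$, the matrix $U$ can be recovered from $D+1$ measurements in time $D^{O(\log(2/\epsilon))}$, with probability at least $1-\epsilon-o(1)$. With $D+j+1$ measurements, where $j\to\infty$ arbitrarily slowly, it can be recovered in time $D^{O(1)}$ with probability $1-o(1)$.*

The algorithm adds a log-determinant penalty [17] to the squared residual and slowly lowers its weight. For each weight we exhibit a region that descent cannot leave and in whose upper part descent cannot stall. Consecutive regions overlap, and the last one leads to the convergence region of Newton's method.

The difficulty is accuracy. With $D+j$ equations the relevant quantities have size $j/D$, whereas the usual concentration arguments have errors of size $D^{-1/2}$. We use Gordon's inequality [18] through exponential moments, an idea due to Stojnic [19], and show that the large fluctuations cancel. We exclude stalling by a Kac–Rice-type count, in the spirit of topological trivialization for spin glasses [20], [21]. A change of Wishart measure removes every power of $D$ from this count, and its exponent is bounded by a negative sum of squares. The initialization uses the conditioning method of [22], [23].

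Section II describes the model and the algorithm. Section III proves convergence when a large constant number of excess measurements is available. Section IV reduces the excess to one, and Section V concludes.

## II. Matrix Sensing

### A. Background

Fix $r\ge1$ and $\kappa\ge1$. Throughout, $U$ is an arbitrary rank-$r$ matrix with nonzero singular values in $[1/\kappa,\kappa]$, and $1/\kappa\le n_1/n_2\le\kappa$. We observe
$$b_i=\langle A_i,U\rangle,$$
where the $A_i$ have independent $\mathcal N(0,1/D)$ entries. The map $\mathcal A$ collects the first $m=D+j$ measurements, and $\alpha=j/D$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. The constants $c,C$ and those in $O(\cdot)$ depend only on $r$, $\kappa$, and constants already fixed. A small parameter $\delta$ will be chosen in Lemma 6, and until then dependence on it is shown explicitly. The dimension $D$ is large, and $o(1)$ is uniform in $U$. Running time counts real arithmetic operations, singular value decompositions, and Gaussian draws.

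We use two published results, together with standard Gaussian concentration. In both, $G$ is an $n_1\times n_2$ standard Gaussian matrix. The symbol $\chi_m$ denotes the length of an independent standard Gaussian vector in $\mathbb R^m$.

*Proposition 1 [18]:* Let $\hat E_u$ be a separable family of unit matrices, let $\psi_u$ be bounded real numbers, and let $g_0\sim\mathcal N(0,1)$ be independent of $\mathcal A$. Then $\inf_u(\sqrt D|\mathcal A\hat E_u|-\psi_u)+g_0$ stochastically dominates $\chi_m-\sup_u(\langle G,\hat E_u\rangle+\psi_u)$.

*Proposition 2 [24]:* Suppose that the singular values of $U$ converge to distinct limits $\sigma_k$, and that $n_i\tau^2/D\to v_i>0$. If $\sigma_k^4>v_1v_2$, the $k$th singular value of $U+\tau G/\sqrt D$ converges in probability to
$$\sqrt{(\sigma_k^2+v_1)(\sigma_k^2+v_2)}/\sigma_k>\sqrt{v_1}+\sqrt{v_2}.$$
Its singular vectors $p_k,q_k$ satisfy
$$(p_k^\top Uq_k)^2\to\frac{(\sigma_k^4-v_1v_2)^2}{\sigma_k^2(\sigma_k^2+v_1)(\sigma_k^2+v_2)}.$$

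### B. The Equations in Local Coordinates

The coordinates of this subsection are used only in the analysis. Rotate so that $U=\operatorname{diag}(S,0)$, with $S$ positive diagonal, and rescale so that $|S^{-1}|=r$. This changes the parameters of the algorithm by bounded deterministic factors. Every rank-$r$ matrix near $U$ has the form $U+E(u)$, where $u=(u_0,u_1,u_2)\in\mathbb R^D$ and
$$E(u)=\begin{pmatrix}u_0&u_2^\top\\u_1&N(u)\end{pmatrix},\qquad N(u)=u_1(S+u_0)^{-1}u_2^\top .$$
We identify $u$ and $N$ with the corresponding blocks, so that $E=u+N$. Define
$$x=|u|^2,\qquad y=-\langle e,u\rangle,\qquad f=|\mathcal AE|,\qquad \rho=f/\sqrt x,$$
where $e=(S^{-1}/r,0,0)$ is a unit vector. Also put
$$\beta=r^2(n_1-r)(n_2-r)/D^2\in[c,1/4].$$

Up to an additive constant, our objective is
$$\Phi=\tfrac12f^2+\lambda R,\qquad R=\frac1r\sum_{k=1}^r\log\frac{\sigma_k(U+E)}{\sigma_k(U)}. \tag{1}$$
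With $S'=S+u_0$, the product of the nonzero singular values of $U+E$ is
$$|\det S'|\,\det(I+S'^{-\top}u_1^\top u_1S'^{-1})^{1/2}\det(I+S'^{-1}u_2^\top u_2S'^{-\top})^{1/2}.$$
Hence the derivatives of $R$ and $N$ up to order three are bounded on $|u|\le c$, independently of $D$, and
$$R=-y+\frac1{2r}\Big(|u_1S^{-1}|^2+|u_2S^{-1}|^2-\operatorname{tr}\big[(S^{-1}u_0)^2\big]\Big)+O(x^{3/2}).$$

Call $u\ne0$ *balanced* if $\|u_i^\top u_i/x-(n_i-r)I/D\|\le\delta$ for $i=1,2$. This implies $|u_0|^2=O(\delta x)$. For balanced $u$ with $\sqrt x\le\delta$, substitution gives
$$\begin{aligned}
|N|^2&=\beta x^2(1+O(\delta)),& |N'|^2&=2\beta Dx(1+O(\delta)),\\
R&=-y+x/2+O(\delta x),& \langle\nabla R,u\rangle&=-y+x+O(\delta x),\\
|\nabla R|&=1+O(\delta),& \operatorname{tr}\nabla^2R&=D(1+O(\delta)).
\end{aligned}\tag{2}$$

*Lemma 1:* There is an event $\mathcal G$ of probability $1-o(1)$ on which the following hold for all $D\le m\le2D$.

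(i) For every unit vector $\nu$, the matrix $a=\mathcal A^*\nu$ and its lower right block $a_{22}$ satisfy
$$\|a\|\le C,\qquad \big|r^2|a_{22}|^2/(\beta D)-1\big|\le\delta. \tag{3}$$

(ii) Every $u\neq0$ with $\sqrt x\le c\delta^2$ and $\rho\le c\delta^2$ is balanced.

*Proof:* The first bound in (3) follows from a union bound over nets of three spheres of dimension $O(D)$. The second holds because the singular values of a Gaussian matrix with $O(D)$ rows and $\Theta(D^2)$ columns are all asymptotic to the typical row length.

For (ii), let $g\in\mathbb R^D$ be standard Gaussian. With probability $1-o(1)$, it is balanced with tolerance $\delta/2$. Every unbalanced unit vector $v$ is then at distance at least $\delta/4$ from $g/|g|$, so $\langle g,v\rangle\le(1-\delta^2/32)|g|$. Proposition 1 with $m=D$ gives $|\mathcal Av|\ge\delta^2/64$ for all such $v$, with probability $1-o(1)$. Finally, $|\mathcal AN|\le Cx$ by (i). ■

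On $\mathcal G$, the map $\mathcal A$ is bounded on matrices of bounded rank. Therefore the first three derivatives of $\Phi$ are bounded on $|u|\le c$, for $0\le\lambda\le1$.

### C. The Algorithm

Let $T_Z$ be the tangent space of the rank-$r$ manifold at $Z$, and let $\mathcal P_r$ denote best rank-$r$ approximation. The routine $\mathsf{Descend}(m,\lambda,\vartheta)$ computes the gradient
$$\xi=P_{T_Z}\mathcal A^*(\mathcal AZ-b)+\frac\lambda r(Z^\dagger)^\top$$
and replaces $Z$ by $\mathcal P_r(Z-\vartheta^2\xi/|\xi|)$. It repeats this until $|\xi|\le\vartheta$, for at most $\vartheta^{-4}$ steps.

*Remark 1:* Suppose that $\mathcal G$ holds, $\vartheta$ is small, the iterates stay in $|u|\le c$, and the data vector has error $O(\vartheta^2)$. By Taylor's theorem, each step has length $O(\vartheta^2)$ and lowers the *error-free* objective $\Phi$ by at least $c\vartheta^3$. The routine therefore stops within its budget, at a point with $|\nabla\Phi|\le C\vartheta$.

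The algorithm has four steps. Its small constants $\alpha_0,\lambda_0,\vartheta_0,\gamma,\epsilon_3$ are chosen in Section III.

*1) Initialization:* Use the first $D$ measurements and set $Z_0=0$. For a constant number of indices $k=0,1,\dots$, compute
$$z_k=b-\mathcal AZ_k-\sum_{i<k}\gamma_{ki}\nu_i,\qquad Z_{k+1}=P_k\Theta_kQ_k^\top. \tag{4}$$
Here $P_k$ and $Q_k$ contain the top $r$ left and right singular vectors of $Z_k+\mathcal A^*z_k$. The vectors $\nu_0,\nu_1,\dots$ come from $z_0,z_1,\dots$ by Gram–Schmidt, with an arbitrary new unit vector in a degenerate step. The numbers $\gamma_{ki}$ and the $r\times r$ matrices $\Theta_k$ range over grids of constant size. Every resulting iterate $\hat U$ starts a separate run of the next steps.

*2) Removing Auxiliary Equations:* Let $m_0=D+\lfloor\alpha_0D\rfloor$. For $m<i\le m_0$, draw new Gaussian matrices $A_i$ and set $b_i=\langle A_i,\hat U\rangle$. Starting from $\hat U$, run $\mathsf{Descend}(m',\lambda_0,\vartheta_0)$ for $m'=m_0,m_0-1,\dots,m$.

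*3) Removing the Penalty:* Run $\mathsf{Descend}(m,\lambda,D^{-130})$ for $\lambda=\lambda_0(1-\gamma)^i$, $i=0,1,\dots$, up to the first value below $\epsilon_3\alpha^2$. Then run it with $\lambda=0$.

*4) Newton's Method and Selection:* Let $\mathcal A_D$ and $b^D$ denote the first $D$ measurements and their values. Perform $D$ Newton steps
$$Z\leftarrow\mathcal P_r\big(Z-(\mathcal A_D|_{T_Z})^{-1}(\mathcal A_DZ-b^D)\big). \tag{5}$$
Among all runs, select the result that best fits one further measurement, not used before. Continue (5) from that result to any desired accuracy.

In Steps 2–4, a run is abandoned if one of the top $r$ singular values leaves $[1/(2\kappa),2\kappa]$ or a linear system is singular.

## III. Convergence Analysis

We first show that Step 1 attains any constant accuracy. We then derive a lower bound on the residual and a bound on the probability of stalling. Together they describe the regions through which Steps 2 and 3 pass.

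### A. Initialization

*Lemma 2:* For every $\epsilon_1>0$, the constants in Step 1 can be chosen so that, with probability $1-o(1)$, some iterate satisfies $|\hat U-U|\le\epsilon_1$.

*Proof:* We begin with a denoising claim. There is $\epsilon_2>0$ such that, for each $\tau\in[\epsilon_1/2,C]$, the following holds with probability $1-o(1)$. Whenever $\|Y-U-\tau G/\sqrt D\|\le\epsilon_2$, the top $r$ singular vectors $P,Q$ of $Y$ satisfy
$$|U-PP^\top UQQ^\top|\le\tau-\epsilon_2. \tag{6}$$

To prove this, pass to a subsequence on which all parameters converge. Split equal singular values by at most $\epsilon_2$, so that Proposition 2 applies. Put $v=v_1+v_2=\tau^2/r$ and $q=v_1v_2\le v^2/4$. Project $U$ onto the matrices $p_kq_k^\top$ for which $\sigma_k^2>3v/4$. Each discarded component contributes at most $3v/4$ to the squared error. A retained component with $\sigma_k^2=z$ contributes, in the limit,
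$$z-\frac{(z^2-q)^2}{z(z^2+vz+q)}=v-\frac{(v^2-3q)z^2+vqz+q^2}{z(z^2+vz+q)}.$$
So the error is below $\tau$ by a margin that depends only on $\epsilon_1,r,\kappa$. The retained singular values are uniformly separated from the norm of the noise, and $\sigma_{r+1}(Y)$ exceeds that norm by at most $O(\epsilon_2)$. By Wedin's perturbation bound, the retained singular vectors are within $O(\epsilon_2)$ of the ranges of $P$ and $Q$. Taking $\epsilon_2$ small proves (6).

Now fix all the grid values in (4). Let $B_0,B_1,\dots$ come from $U,Z_1,Z_2,\dots$ by Gram–Schmidt. Reveal $\mathcal AB_0,\mathcal A^*\nu_0,\mathcal AB_1,\mathcal A^*\nu_1,\dots$ in this order. Let $g_k$ be the component of $\mathcal AB_k$ orthogonal to $\nu_0,\dots,\nu_{k-1}$. Let $G_k$ be the component of $\mathcal A^*\nu_k$ orthogonal to $B_0,\dots,B_k$.

Given the past, each of these is Gaussian with variance $1/D$ on a subspace of bounded codimension. Up to errors of norm $o(1)$, they are therefore independent Gaussian vectors and matrices. In particular, $\langle g_k,g_l\rangle=1_{k=l}+o(1)$. By construction,
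$$\mathcal AB_l=g_l+\sum_{i<l}\langle G_i,B_l\rangle\nu_i,\qquad
\mathcal A^*z_k=\sum_{i\le k}\langle\nu_i,z_k\rangle G_i+\sum_{l\le k}\langle g_l,z_k\rangle B_l .$$
By the first identity, there are bounded coefficients $\gamma_{ki}$ for which $z_k=\sum_{l\le k}\langle B_l,U-Z_k\rangle g_l$. Use the nearest grid values. The second identity then gives
$$Z_k+\mathcal A^*z_k=U+\sum_{i\le k}a_iG_i,\qquad |a|=|U-Z_k|,$$
up to errors that vanish with the grid spacing and with $D^{-1}$. Rounding $a$ to a fixed finite net adds an arbitrarily small error in operator norm.

There are only finitely many grid choices and net points, so all these statements and (6) hold for all of them simultaneously. While $|U-Z_k|>\epsilon_1$, some grid value of $\Theta_k$ therefore lowers the error by $\epsilon_2/2$. A constant number of steps suffices. ■

### B. A Lower Bound on the Residual

*Lemma 3:* Let $\alpha\le\eta\le\eta_0(\delta)$, with $\eta_0$ small. With probability at least $1-Ce^{-c_\delta D\eta}$, every $u$ with $0<x\le\eta$ satisfies
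$$\rho\ge\tfrac12\big(\alpha+(1-C\delta)y^2/x-\beta x\big)-C\delta\eta. \tag{7}$$

*Proof:* We apply Proposition 1 to $\hat E=E/|E|$. Let $g=(0,G_{21},G_{12}^\top)\in\mathbb R^D$ and $\hat g=g/|g|$. Put $N_0(u)=u_1S^{-1}u_2^\top$, and let $K$ be the Hessian of $\langle G_{22},N_0(u)\rangle$. Outside an event of probability $e^{-c_\delta D}$, the vector $\hat g$ is balanced and
$$\|G\|\le C\sqrt D,\qquad |g|=\sqrt D(1+O(\delta)),\qquad |K\hat g|^2=2\beta D(1+O(\delta)).$$
The last estimate uses the independence of $G_{22}$ and $g$. Call this the typical event.

Write $u/\sqrt x=\hat g+w$ and $w=(w_0,w')$, where $w_0$ is the $r\times r$ block. Then $|w_0|^2\ge y^2/x$, and $K$ ignores $w_0$. On the typical event,
$$\begin{aligned}
\frac{\langle G,E\rangle}{\sqrt x}={}&|g|\Big(1-\frac{|w|^2}2\Big)+\langle G_{11},w_0\rangle+\sqrt x\Big(\tfrac12\hat g^\top K\hat g+w^\top K\hat g\Big)\\
&+O\big(\sqrt D(\sqrt x|w|^2+x|w|)\big),\\
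\frac{\sqrt x}{|E|}={}&1-\frac{\beta x}2+O(\delta x+x|w|).
\end{aligned}$$
Multiply these expansions, using $\sqrt x\le\delta$ and $\sqrt{2\beta x}\,|w'|-|w'|^2/2\le\beta x$. Set
$$\psi_u=\tfrac12\sqrt D\big((1-C\delta)y^2/x-\beta x\big),\qquad \Xi=|G_{11}|^2+(\hat g^\top K\hat g)^2.$$
We obtain
$$V:=\sup_u(\langle G,\hat E\rangle+\psi_u)\le|g|+C\delta\eta\sqrt D+\frac{\Xi}{\delta\sqrt D}.$$

Take $\theta=c_1\sqrt D$, with $c_1>0$ small in terms of $\delta$. Given $g$, the variable $\Xi$ is a sum of $r^2+1$ squared Gaussians of bounded variance, so $\mathbb E[e^{c_1\Xi/\delta}\mid g]\le C$. We always have $V\le C\|G\|+\sqrt D$. By Cauchy–Schwarz, the atypical event contributes at most $e^{(Cc_1-c_\delta/2)D}\le1$ to $\mathbb Ee^{\theta V}$. Hence
$$\mathbb Ee^{\theta V}\le Ce^{Cc_1\delta D\eta}\,\mathbb Ee^{\theta\chi_D}.$$

The function $(k-1)\log z-z^2/2+tz$ is $1$-strongly concave, with maximizer $z_k(t)=(t+\sqrt{t^2+4(k-1)})/2$. Together with Stirling's formula, this gives $\log\mathbb Ee^{t\chi_k}\le C+\int_0^tz_k$ for every real $t$. Since $z_D(t)-z_m(-t)\le t-j/\sqrt{t^2+4m}$, we get
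$$\mathbb Ee^{\theta\chi_D}\,\mathbb Ee^{-\theta\chi_m}\le C\exp\Big(\frac{\theta^2}2-\frac{\theta j}{\sqrt{\theta^2+4m}}\Big).$$
The factor $e^{\theta^2/2}$ equals $\mathbb Ee^{-\theta g_0}$, so it cancels in Proposition 1. Thus $I=\inf_u(\sqrt D|\mathcal A\hat E|-\psi_u)$ satisfies
$$\mathbb Ee^{-\theta I}\le C\exp\big(-c_1D(\alpha/2-C\delta\eta)\big).$$
Markov's inequality and $\rho\ge|\mathcal A\hat E|$ give (7). ■

### C. A Determinant Estimate

*Lemma 4:* Let $j\ge3$, and let $DW$ be a $D\times D$ standard real Wishart matrix with $m-1$ degrees of freedom. Let $M_0,M_1$ be fixed symmetric matrices, and suppose that $t>0$, $\|M_0\|\le t$, and $0\le\mu\le t$. Put
$$\tau_1=\frac{\operatorname{tr}M_0}{Dt},\qquad \tau_2=\frac{|M_0|^2}{Dt^2}.$$
Then
$$\begin{aligned}
&\frac{D^D}{(m-1)!}\,\mathbb E\big|\det(W+M_0+M_1+\mathrm i\mu I)\big|\\
&\qquad\le(Dt)^{3-j}\exp\Big(D(t+\tau)+C\Big[\frac{\|M_1\|_*+D\mu}t+\frac{D\|M_0\|^3}{t^3}\Big]\Big)
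\end{aligned}\tag{8}$$
with $\tau=|\tau_1|+\tau_2$. If $\tau_1\ge2\tau_2$, one may take $\tau=\tau_1-\tau_2/2$.

*Proof:* Let $F=\det(W+M_0+M_1+\mathrm i\mu I)/\det W$, and write $\mathbb E_k$ for expectation with $k$ degrees of freedom. Weighting a Wishart law by $\det W$ raises $k$ by two. Therefore
$$\frac{\mathbb E_{m-1}[|F|\det W]}{\mathbb E_{m-1}\det W}=\mathbb E_{m+1}|F|\le\left(\frac{\mathbb E_{m-3}[|F|^2(\det W)^2]}{\mathbb E_{m-3}(\det W)^2}\right)^{1/2}. \tag{9}$$
Moreover, $\mathbb E_{m-1}\det W=D^{-D}(m-1)!/(j-1)!$.

For principal minors indexed by $I$ and $J$, with $|I\cap J|=l$, we have
$$\mathbb E_k[\det(DW)_I\det(DW)_J]=\frac{k!}{(k-|I|)!}\,\frac{k!}{(k-|J|)!}\,\frac{(k+1)(k+2)}{(k+1-l)(k+2-l)}.$$
This known identity (see [25]) follows by applying Gram–Schmidt to the common columns first.

By orthogonal invariance, we may assume that $(M_0+M_1+\mathrm i\mu I)/t$ is diagonal, with entries $z_i$. Expand both determinants in the numerator on the right of (9) in principal minors. Use
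$$\frac1{(n+1)(n+2)}=\int_0^1(1-\theta)\theta^n\,d\theta.$$
With $q=j-3$, the ratio under the square root in (9) becomes
$$q!(q+2)!\int_0^1(1-\theta)\theta^q\,[v^qw^q]\;e^{v+w}\prod_i\big(1+\theta(z_i\omega+\bar z_i\omega'+|z_i|^2\omega\omega')\big)\,d\theta. \tag{10}$$
Here $\omega=Dt/v$, $\omega'=Dt/w$, and the brackets extract a Laurent coefficient. We bound this coefficient on the circles $\omega=e^{\mathrm i\phi}$, $\omega'=e^{\mathrm i\phi'}$.

Let $z=\operatorname{Re}z_i$. For $|z|\le1$, Taylor's theorem bounds the logarithm of the modulus of the $i$th factor by $h(z)+C\mu/t$, where
$$\begin{aligned}
h(z)={}&\theta z(\cos\phi+\cos\phi')+C|z|^3\\
&+z^2\Big[(\theta-\theta^2)\cos(\phi+\phi')-\frac{\theta^2}2(\cos2\phi+\cos2\phi')\Big].
\end{aligned}$$
Since the logarithm is also at most $2|z_i|$, the bound extends to all real $z$ when $h$ is continued linearly with large slopes. This $h$ is $C$-Lipschitz. By Mirsky's eigenvalue inequality, deleting $M_1$ changes $\sum_ih(\operatorname{Re}z_i)$ by at most $C\|M_1\|_*/t$.

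Apart from the error terms in (8), the logarithm of the modulus of the generating function is thus at most $Dg$, where
$$\begin{aligned}
g={}&(t+\theta\tau_1)(\cos\phi+\cos\phi')\\
&+\tau_2\Big[(\theta-\theta^2)\cos(\phi+\phi')-\frac{\theta^2}2(\cos2\phi+\cos2\phi')\Big].
\end{aligned}$$
We always have $g\le2(t+|\tau_1|+\tau_2)$. If $\tau_1\ge2\tau_2$, the inequality $1-\cos2\phi\le4(1-\cos\phi)$ shows that $g$ is largest at $\phi=\phi'=0$. Its value there increases with $\theta$, so $g\le2t+2\tau_1-\tau_2$. Cauchy's estimate and $q!(q+2)!\le(j-1)!^2$ finish the proof. ■

### D. Approximate Stationary Points

Fix a balanced $u$ with $\sqrt x\le\delta$. Put $L=E'(u)$ and $\Gamma=L^\top L=I+N'^\top N'$. Write $E=Ld+E_\perp$, with $E_\perp$ orthogonal to the range of $L$, and let $\Delta=|E_\perp|^2$. The difference $E-Lu=-N+O(x^{3/2})$ lies in the lower right block. Consequently,
$$d=u+O(x^{3/2}),\qquad \Delta=\beta x^2(1+O(\delta)).$$

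Let $\nu=\mathcal AE/f$, $a=\mathcal A^*\nu$, and $p=L^\top a$. Then
$$\nabla\Phi=fp+\lambda\nabla R.$$
Given $\mathcal AE$, the matrix $a$ is distributed as $\mathcal N(0,I/D)$ conditioned on $\langle a,E\rangle=f$. The $m-1$ rows of $\mathcal A$ orthogonal to $\nu$ are independent of $a$ and of each other, each with law $\mathcal N(0,P_{E^\perp}/D)$.

Let $\Sigma=L^\top P_{E^\perp}L$, so that $\det\Sigma=\Delta\det\Gamma/|E|^2$. Let $\omega_k$ be the area of the unit sphere in $\mathbb R^k$. The joint density of $(f,\nabla\Phi)$ is then
$$\omega_m\Big(\frac D{2\pi}\Big)^{(m+D)/2}\frac{f^{j-1}e^{-DQ/2}}{|E|^m\sqrt{\det\Sigma}},\qquad
Q=p^\top\Gamma^{-1}p+\frac{(f-p^\top d)^2}\Delta. \tag{11}$$

To describe the Hessian, define
$$\hat d=\frac{\Gamma^{1/2}d}{|\Gamma^{1/2}d|},\qquad \sigma=\frac{|E|}{\sqrt\Delta}-1,\qquad T=\Gamma^{-1/2}(I+\sigma\hat d\hat d^\top).$$
Then $TT^\top=\Gamma^{-1}+dd^\top/\Delta=\Sigma^{-1}$. It follows that
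$$T^\top\nabla^2\Phi\,T=W+M_0+M_1, \tag{12}$$
where $W$ is as in Lemma 4 and is independent of $(f,a)$, and
$$\begin{aligned}
M_0&=\Gamma^{-1/2}\big(f\langle a,N''\rangle+\lambda\nabla^2R\big)\Gamma^{-1/2},\\
M_1&=T^\top pp^\top T+\sigma(\hat d\hat d^\top M_0+M_0\hat d\hat d^\top)+\sigma^2(\hat d^\top M_0\hat d)\hat d\hat d^\top.
\end{aligned}$$

Whenever $a$ satisfies (3), we have
$$\begin{aligned}
\|M_0\|&\le C(f+\lambda),\\
\operatorname{tr}M_0&=D\lambda(1+O(\delta))+O(f+Dxf),\\
|M_0|&=f\sqrt{2\beta D}\,(1+O(\delta))+O(\lambda\sqrt D),\\
\|M_1\|_*&\le C\Big(|p|^2+\frac{f^2+(p^\top d)^2}{x^2}+\frac f{\sqrt x}+\frac\lambda x\Big).
\end{aligned}\tag{13}$$
The first line is immediate. For the second, use $\Gamma=I+O(x)$ and (2). Since $N$ is linear in each of $u_1$ and $u_2$, only $r^2$ diagonal entries of $\langle a,N''\rangle$ can be nonzero. For the third, use $|\langle a,N''(0)\rangle|^2=2r^2|a_{22}|^2$. For the fourth, use $\sigma=O(x^{-1/2})$ and
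$$\langle a,N''[d,d]\rangle=2\langle a,N\rangle+O(x^{3/2})=2(p^\top d-f)+O(x^{3/2}).$$

*Lemma 5:* Let $x_0>0$ be small. Let $\mathcal K$ be a measurable set of pairs $(u,f)$ in which $u$ is balanced, $x_0/3\le x\le2x_0$, and $f>0$. Consider the event that $\mathcal G$ holds and that some $\bar u$ satisfies
$$|\nabla\Phi(\bar u)|\le x_0^{13},\qquad (u,f(u))\in\mathcal K\ \text{ whenever }|u-\bar u|\le x_0^7.$$
Its probability is at most
$$Ce^{CD(x_0^2+\alpha^2)}\int_{\mathcal K}\sup_a\left[\sqrt{Dx}\,(D\rho)^j\Big(\frac{\sqrt x}{|E|}\Big)^D\sqrt{\det\Gamma}\;e^{-DQ/2}\,\mathcal D\right]\frac{dx}x\,\frac{df}f\,d\varsigma. \tag{14}$$
Here $\varsigma$ is the uniform probability measure on the direction of $u$, and $\mathcal D$ is the left side of (8) with $\mu=Cx_0^3$. The supremum is over matrices $a$ that satisfy (3), $\langle a,E\rangle=f$, and $|fp+\lambda\nabla R|\le x_0^{11}$.

*Proof:* Put $\zeta=x_0^{11}$, $\mu_0=x_0^4$, and $H=\nabla^2\Phi(\bar u)$. The ellipsoid
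$$\big|(H^2+\mu_0^2I)^{1/2}(u-\bar u)\big|\le(1-2x_0^2)\zeta$$
has radius at most $x_0^7$. On it, Taylor's theorem gives $|\nabla\Phi|\le\zeta$ and $\|\nabla^2\Phi-H\|\le Cx_0^7$. The event therefore implies
$$\int 1_{(u,f)\in\mathcal K}\,1_{|\nabla\Phi|\le\zeta}\,\big|\det(\nabla^2\Phi+\mathrm i\mu_0I)\big|\,du\ge e^{-CDx_0^2}\operatorname{vol}(B_\zeta),$$
where $B_\zeta$ is the ball of radius $\zeta$ in $\mathbb R^D$. Apply Markov's inequality, keeping only condition (3) from $\mathcal G$, and compute the expectation from (11) and (12). Integration over the gradient cancels $\operatorname{vol}(B_\zeta)$.

For real symmetric $H$, the quantity $|\det(H+\mathrm iP)|$ is increasing in $P\succ0$. Indeed, its logarithmic derivative is $\operatorname{tr}[(H+\mathrm iP)^{-1}P(H-\mathrm iP)^{-1}\dot P]$. Since $\mu_0T^\top T\preceq\mu I$, we obtain
$$|\det(\nabla^2\Phi+\mathrm i\mu_0I)|\le\det\Sigma\cdot|\det(W+M_0+M_1+\mathrm i\mu I)|.$$

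Finally, use $du=\omega_Dx^{D/2}\,dx\,d\varsigma/(2x)$, $f/|E|\le\rho$, and $\sqrt\Delta/|E|\le C\sqrt x$. The duplication formula for the gamma function gives
$$\omega_D\omega_m\Big(\frac D{2\pi}\Big)^{(m+D)/2}\frac{(m-1)!}{D^D}\le CD^{j/2}(m+1)^{(j+1)/2}\le CD^{j+1/2}e^{CD\alpha^2}.$$
Collecting these factors proves (14). ■

### E. Convergence Regions

We parametrize $(\alpha,\lambda)$ by a scale $\eta$ and a shape $s$:
$$\alpha=\bar\alpha\eta,\quad\lambda=sP_0\eta^2,\qquad \bar\alpha=1-2s+3\beta s^2,\quad P_0=1-s+\beta s^2. \tag{15}$$
Here $0<s\le s_0=1/(1+\sqrt{1-3\beta})\le2/3$, and $\bar\alpha=0$ at $s_0$. We have $1/3\le P_0\le1$ and $\bar\alpha\le P_0$.

The ratio $\lambda/\alpha^2=sP_0/\bar\alpha^2$ increases from $0$ to $\infty$, and its logarithmic derivative with respect to $\log s$ is at least one. Hence (15) determines $(s,\eta)$ continuously. For fixed $\alpha$, both $\log s$ and $\log\eta$ are $C$-Lipschitz in $\log\lambda$. Also $\eta\asymp\alpha+\sqrt\lambda$.

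Introduce scaled variables by $x=s^2\eta X$, $y=s\eta Y$, and $\rho=\eta P$. For balanced $u$ with bounded $X$, (2) gives
$$\frac\Phi{s^2\eta^3}=\Psi(X,Y,P)+O(\delta),\qquad \Psi=\tfrac12XP^2-P_0Y+\tfrac12sP_0X. \tag{16}$$
Near $X=Y=1$, inequality (7) reads $P\ge\bar P-C\delta$, where
$$\bar P(X,Y)=\tfrac12(\bar\alpha+Y^2/X-\beta s^2X),\qquad \bar P(1,1)=P_0.$$

Let $\psi(X,Y)=\Psi(X,Y,\bar P)$ and $\psi_*=\psi(1,1)$. Direct expansion gives
$$\psi-\psi_*=\tfrac12X(\bar P-P_0)^2+\tfrac12P_0\big[(Y-1)^2-\beta s^2(X-1)^2\big].$$
Thus $(1,1)$ is stationary. Minimizing the quadratic part over $Y$ leaves
$$\frac{P_0}2\Big[\frac{(1+\beta s^2)^2}{4(1+P_0)}-\beta s^2\Big](X-1)^2,$$
and the bracket is at least $\frac18-\frac19$. So the Hessian of $\psi$ at $(1,1)$ is positive definite, uniformly in $\beta$ and in $s\in[0,s_0]$.

Fix a small $b_0>0$ such that $\psi$ is uniformly strongly convex on $|X-1|,|Y-1|\le b_0$. For $\varepsilon>0$, define
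$$\mathcal T(m,\lambda)=\big\{u:\ |X-1|,|Y-1|\le b_0,\quad \Phi\le s^2\eta^3(\psi_*+2\varepsilon)\big\}.$$

*Lemma 6:* One can fix $\varepsilon$, then $\delta$, and then $\eta_0$ so that the following holds for $j\ge3$ and $\eta\le\eta_0$. On $\mathcal G$, outside an event of probability $C\exp(C/s^2-cD\eta)$, every $u\in\mathcal T(m,\lambda)$ has these properties.

(a) $|X-1|$, $|Y-1|$, and $|P-P_0|$ are at most $b_0/2$.

(b) If $|\nabla\Phi(u)|\le x^{13}$, then $\Phi(u)\le s^2\eta^3(\psi_*+\varepsilon)$.

*Proof:* On $\mathcal T$ we have $|R|\le Cs\eta$, so $f^2\le Cs^2\eta^3$ and $\rho\le C\eta$. By Lemma 1, $u$ is balanced. Lemma 3 and (16) give $P\ge\bar P-C\delta$ and
$$c\big((X-1)^2+(Y-1)^2\big)+\tfrac12X(P^2-\bar P^2)\le2\varepsilon+C\delta.$$
This proves (a) when $\varepsilon$ is small and $\delta\ll\varepsilon$.

For (b), apply Lemma 5 with $x_0=(1+b_0)s^2\eta$. Let $\mathcal K$ consist of the pairs with $u$ balanced and
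$$|X-1|,\,|Y-1|,\,|P-P_0|\le b_0,\qquad \Psi\ge\psi_*+\varepsilon/2. \tag{17}$$
By (a) and Lemma 1, a point violating (b) produces the event of Lemma 5.

Put $\Lambda=P_0/P$ and define
$$\begin{aligned}
e_1&=Y-\Lambda,\\
e_2&=P+s\Lambda-\Lambda Y/X-\beta s^2X,\\
e_3&=P-\bar\alpha-s\Lambda+2\beta s^2X.
\end{aligned}$$
Suppose that all three vanish. Then $e_2+e_3=0$ gives $P=\bar P$, and
$$\psi_Y=PY-P_0=0,\qquad \psi_X=\tfrac12P(P-Y^2/X-\beta s^2X)+\tfrac12sP_0=0.$$
This forces $X=Y=1$ and $\Psi=\psi_*$, contradicting (17). The argument also applies at $s=0$. By compactness,
$$e_1^2+e_2^2+e_3^2\ge c_2\quad\text{on }\mathcal K, \tag{18}$$
with $c_2>0$ independent of $\delta$.

We now estimate (14). Write $\ell=\lambda/\rho=s\eta\Lambda$ and $w=\rho+\ell-\ell y/x$. The constraint on the gradient and (2) give
$$p^\top\Gamma^{-1}p=\ell^2/x+O(\delta\eta),\qquad f-p^\top d=\sqrt x\,(w+O(\delta\eta)).$$
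For any $|h'|\le1$, completing a square in the second term of $Q$ yields
$$-\frac Q2\le-\frac{\ell^2}{2x}-(1+h')w+\frac{(1+h')^2\beta x}2+C\delta\eta. \tag{19}$$

Apply Lemma 4 with $t=\rho e^h$, where $|h|$ is small. By (13), $\|M_0\|/t=O(\sqrt x)$ and $\|M_1\|_*/t\le C/s^2$. Also
$$\tau_1=\ell e^{-h}(1+O(\delta)),\qquad \tau_2=2\beta xe^{-2h}(1+O(\delta)).$$
Since $4\beta s\le2/3$, we have $\tau_1\ge2\tau_2$ for small $b_0$, $h$, and $\delta$. Therefore
$$(D\rho)^j\mathcal D\le C(D\eta)^3e^{C/s^2}\exp\Big(D\big[-\alpha h+\rho e^h+\ell e^{-h}-\beta xe^{-2h}+C\delta\eta\big]\Big). \tag{20}$$

Next, $\log\det\Gamma\le|N'|^2$, so (2) gives
$$(\sqrt x/|E|)^D\sqrt{\det\Gamma}\le\exp\big(D[\beta x/2+C\delta\eta]\big). \tag{21}$$
Under $\varsigma$, the variable $y/\sqrt x$ has density at most $C\sqrt D\,e^{-Dy^2/(2x)}$ on the relevant interval. That interval has length $O(\sqrt\eta)$.

Add this last exponent to those in (19)–(21). The sum, divided by $D$, is at most
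$$\eta\Big[-\frac{e_1^2}{2X}-h'e_2+he_3+C(h^2+h'^2+\delta)\Big].$$
Choose $h'=c'e_2$ and $h=-c'e_3$, with $c'$ small. By (18), the sum is at most $-c\eta$ once $\delta$ is small enough. The integrals in $dx/x$ and $df/f$ are bounded. The remaining prefactors are at most $C(D\eta)^4e^{C/s^2+CD\eta^2}$. This proves (b). ■

Lemma 6 has the following consequence, which we call the *trapping property*. Suppose that $\mathsf{Descend}$ starts in $\mathcal T(m,\lambda)$, with $\vartheta\le c(s^2\eta)^{13}$. By (a) and Remark 1, it remains in $\mathcal T(m,\lambda)$. By (b), it ends with $\Phi\le s^2\eta^3(\psi_*+\varepsilon)$. The final point thus satisfies all the inequalities defining $\mathcal T$ with a fixed relative margin.

The next lemma treats the unpenalized problem.

*Lemma 7:* There is $\epsilon_0>0$ such that the following holds for $C\le j\le\sqrt D$ and $\lambda=0$. On $\mathcal G$, outside an event of probability $Ce^{-cj}$, every $u$ with $0<x\le\epsilon_0\alpha$ satisfies
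$$f\ge\alpha\sqrt x/4,\qquad |\nabla\Phi|>x^{13}.$$

*Proof:* The first inequality is Lemma 3 with $\eta=\alpha$. For the second, note that $\langle\nabla\Phi,u\rangle=f(f+O(x))$. A point with $|\nabla\Phi|\le x^{13}$ therefore has $f\le Cx$, and it and its neighbors are balanced.

For each $x_0=2^{-k}\epsilon_0\alpha$, apply Lemma 5 to the balanced pairs with $x_0/3\le x\le2x_0$ and $x^{3/2}/4\le f\le Cx$. Here $|p|\le Cx^9$. Put $z=\sqrt D f/x$, so that $DQ\ge cz^2$. We also have $\det\Gamma\le e^{Cj}$.

Use the first form of Lemma 4 with $t=\alpha$. By (13),
$$D|\tau_1|\le Cj,\qquad D\tau_2+\frac{D\|M_0\|^3}{t^3}\le C\epsilon_0^2z^2,\qquad \frac{\|M_1\|_*}t\le C\Big(1+\frac{z^2}j\Big).$$
For small $\epsilon_0$ and large $j$, the terms in $z^2$ are absorbed by $e^{-DQ/2}$. Since $\rho/\alpha=z\sqrt{x/(\alpha j)}$, the bound (14) is at most
$$C^j\Big(\frac{x_0}{\alpha j}\Big)^{j/2}\int_0^\infty z^{j-1}e^{-cz^2}\,dz\le(Cx_0/\alpha)^{j/2}.$$
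The sum over $k\ge0$ is at most $e^{-j}$ when $\epsilon_0$ is small. ■

### F. Global Convergence

*Theorem 1:* The constants of the algorithm can be chosen, depending only on $r$ and $\kappa$, so that the following holds for $C\le j\le\sqrt D$. With probability at least $1-Ce^{-cj}-o(1)$, Steps 1–3 applied to $D+j$ measurements produce a list of constant size containing a matrix within $D^{-4}$ of $U$. On the same event, this remains true if the last $j$ measurement values have arbitrary errors of total norm at most $D^{-260}$. The running time is $D^{O(1)}$, with an absolute exponent.

*Proof:* After fixing the constants of Lemmas 6 and 7, choose $\gamma,\epsilon_3,\alpha_0,\lambda_0,\vartheta_0,\epsilon_1$ sufficiently small, in this order. Follow the run that starts from the matrix $\hat U$ of Lemma 2. Its auxiliary data have error at most $C\epsilon_1\le\vartheta_0^2$. By Remark 1, we may analyze every call using the error-free objective. All the pairs $(m',\lambda)$ that occur are deterministic, and all have $\eta\le\eta_0$.

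*The first call.* Let $J$ be the restriction to $T_U$ of the map with $m_0$ measurements. Standard facts about Wishart matrices give, with probability $1-o(1)$, that $\sigma_{\min}(J)\ge\alpha_0/4$ and
$$e^\top(J^\top J)^{-1}e=\frac1{\alpha_0}+o(1),\qquad e^\top(J^\top J)^{-2}e=\frac{1+\alpha_0}{\alpha_0^3}+o(1).$$
Near the sphere $|u|=\lambda_0^{3/4}$, we have $\Phi\ge c\alpha_0^2\lambda_0^{3/2}$. The initial value is $O(\epsilon_1)$, so the first call stays inside this sphere. There
$$\nabla\Phi=J^\top Ju+\lambda_0e+O(\lambda_0^{3/2}).$$
The call therefore ends at $u=-\lambda_0(J^\top J)^{-1}e+O(\lambda_0^{3/2}/\alpha_0^2)$.

As $\lambda_0\to0$, (15) gives $\eta\to\alpha_0$ and $s\sim\lambda_0/\alpha_0^2$. At the final point, then, $X\to1+\alpha_0$ and $Y\to1$. Both $\Phi/(s^2\eta^3)$ and $\psi_*$ tend to $-1/2$. So this point lies in $\mathcal T(m_0,\lambda_0)$, and Lemma 6 supplies the margin.

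*The rest of Step 2.* Here $s$ and $\eta$ are bounded below by constants. Lemma 6 therefore holds for all $m'$ simultaneously, with probability $1-o(1)$. Deleting one equation cannot increase $\Phi$, and it changes $(s,\eta)$ by $o(1)$. By the trapping property, each call ends inside the region for the next one.

*Step 3.* Multiplying $\lambda$ by $1-\gamma$ changes $s$ and $\eta$ by factors $1+O(\gamma)$. It changes $\Phi$ by $O(\gamma s^2\eta^3)$. The trapping property again carries each call into the next region.

Throughout this step, $s\ge c\epsilon_3$ and $\eta\ge c(\alpha+\sqrt\lambda)$. In particular, $D^{-130}\le c(s^2\eta)^{13}$. The total failure probability from Lemma 6 is at most
$$\sum_\lambda C\exp\big(-cD(\alpha+\sqrt\lambda)\big)\le Ce^{-cj},$$
because the values of $\lambda$ form a geometric sequence ending at order $\epsilon_3\alpha^2$.

At the last positive $\lambda$, we have $s\asymp\epsilon_3$ and $\eta\asymp\alpha$, with implied constants independent of $\epsilon_3$. Hence $x\le C\epsilon_3^2\alpha$ and $f\le C\epsilon_3\alpha^{3/2}$. The call with $\lambda=0$ decreases $f$. The first inequality of Lemma 7 therefore keeps it within $x\le\epsilon_0\alpha/2$. By the second inequality, it ends with $x^{13}\le CD^{-130}$. Thus $|E|\le CD^{-5}\le D^{-4}$.

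Each run makes $O(D)$ calls of at most $D^{520}$ steps each, which proves the time bound. ■

## IV. Recovery From $D+1$ Measurements

The term $Ce^{-cj}$ in Theorem 1 has no factor that grows with $D$. A constant number of excess equations is therefore enough, and their values can be found by enumeration.

We say that $U$ is *recovered* if Step 4 selects a matrix within $2^{-D/2}$ of $U$, from which the iteration (5) converges quadratically to $U$.

*Theorem 2:* Fix $r$ and $\kappa$, and let $U$ be any matrix as in Section II-A.

(a) For every fixed $\epsilon\in(0,1)$, $U$ can be recovered from $D+1$ Gaussian measurements in time $D^{O(\log(2/\epsilon))}$, with probability at least $1-\epsilon-o(1)$.

(b) For $C\le j\le\sqrt D$, $U$ can be recovered from $D+j+1$ Gaussian measurements in time $D^{O(1)}$, with an absolute exponent, with probability at least $1-Ce^{-cj}-o(1)$.

*Proof:* Reserve the last measurement, with matrix $A_*$, for selection. In case (b), apply Theorem 1 to the others.

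In case (a), choose $j=O(\log(2/\epsilon))$ with $Ce^{-cj}\le\epsilon$, and draw $j$ additional Gaussian measurement matrices. Their values on $U$ are unknown, but they lie in $[-1,1]$ with probability $1-o(1)$. Run Steps 1–3 for every point of a grid of spacing $D^{-261}$ in $[-1,1]^j$. There are $D^{O(j)}$ grid points, and one of them meets the error tolerance of Theorem 1.

In both cases we obtain a list of polynomial size $n$, independent of $A_*$, that contains a matrix within $D^{-4}$ of $U$.

The map $\mathcal A_D|_{T_U}$ is a square Gaussian matrix with entries of variance $1/D$. Its smallest singular value is at least $D^{-2}$ with probability $1-O(1/D)$ [26]. Let $Z$ have rank $r$ and $|Z-U|\le D^{-4}$. On $\mathcal G$, the smallest singular value of $\mathcal A_D|_{T_Z}$ is then at least $D^{-2}/2$. The component of $U-Z$ normal to $T_Z$ has rank at most $r$ and norm $O(|Z-U|^2)$. A Newton step therefore gives
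$$|Z_{\rm new}-U|\le CD^2|Z-U|^2.$$
After $D$ steps, some candidate is within $2^{-D}$ of $U$.

The candidates are still independent of $A_*$. By a union bound, with probability $1-o(1)$ every candidate $Z$ satisfies
$$\frac{|Z-U|}{nD^2}\le|\langle A_*,Z-U\rangle|\le|Z-U|.$$
The selected candidate is thus within $nD^22^{-D}\le2^{-D/2}$ of $U$, and Newton's method converges quadratically from it. ■

*Remark 2:* With fewer than $D$ measurements, the differential of the measurement map at $U$ is almost surely surjective. The solutions then form a manifold of positive dimension through $U$. Hence part (a) uses at most one measurement more than any method that identifies $U$. With exactly $D$ measurements, the proof gives a list of polynomial size that contains $U$ to any desired accuracy.

*Remark 3:* The experiments in [5] use products $XY$ of factors with independent entries, uniform on $[1,10]$. By the law of large numbers, $XY/\sqrt{n_1n_2}$ meets our condition on the singular values with probability $1-o(1)$. The same holds for Gaussian factors. Theorem 2 therefore covers both data models.

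## V. Conclusions

For Gaussian matrix sensing at fixed rank, the information-theoretic bound of $D+1$ measurements can be attained in polynomial time. A path of penalized problems connects an estimate of constant accuracy to the convergence region of Newton's method. With $j$ excess equations, the probability that this path fails is at most $Ce^{-cj}+o(1)$, so the excess equations can be replaced by a polynomial enumeration.

The exponents of the running time are very large and have not been optimized, and we make no claim of practical efficiency. The constants depend on the rank, the condition number, and the aspect ratio. The proof uses the rotational invariance of dense Gaussian measurements, and it does not cover the entrywise, column-wise, or sparse measurements of [5].
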